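# Tight Lower Bounds on Trajectory $f$-Divergence in Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial imitation learning replaces the $f$-divergence between expert and learner trajectories by the divergence between their average state-action distributions. Ke et al. proved that the replacement is a lower bound. It can be too small by a factor of the horizon $T$. We strengthen their theorem in two steps. First, from the same two distributions and for every $f$, we obtain a lower bound that is never smaller, can be $T$ times larger, and is exact for KL and reverse KL under positive policies. Second, we determine how tight a lower bound can be when it sees likelihood ratios at $k$ random time steps. For Jensen–Shannon, squared Hellinger and all other smooth bounded divergences, the optimal loss factor is $\Theta(1+T/k^2)$, and it tends to one exactly when $k/\sqrt T\to\infty$. For squared Hellinger it is $1+e^{-\Theta(k^2/T)}$ beyond this threshold. Every divergence that is quadratic near equality either admits a constant factor with $O(\sqrt T)$ steps or admits no finite factor with $T-1$ steps.

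**Keywords:** imitation learning, $f$-divergence, approximate inclusion-exclusion

## 1 Introduction

We ask how much of a trajectory must be examined to tell how well a learner imitates an expert. Ke et al. [1] take the goal of imitation to be a small $f$-divergence between the two trajectory distributions. Methods such as GAIL [2] instead compare the state-action pair at one random time. The main theorem of [1] connects the two objectives by showing that the second is a lower bound on the first. How far can this bound be raised?

Take a learner that steers like the expert except for a slight bias at each of $T$ steps. The bias produces a Jensen–Shannon (JS) divergence $\varepsilon$ at one step and about $T\varepsilon$ over the trajectory. The state-action bound reports $\varepsilon$. The same argument applied to $k$ steps reports about $k\varepsilon$, so it needs a constant fraction of the trajectory to come within a constant factor.

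The idea of this paper is that a lower bound may extrapolate from the steps it sees. The trajectory likelihood ratio is a product of $T$ local factors. We show that suitably damped products of this kind are uniformly close to sums of terms that each involve only $O(\sqrt T)$ factors. The damping has little effect on the divergence, because it matters only where expert and learner are already easy to tell apart.

Our results are as follows.

1. For every $f$, we give a family of lower bounds computed from the same state-action distributions as in [1]. Its first member is the bound of [1], and its supremum can be $T$ times larger (Section 3).
2. We construct lower bounds from $k$ time steps that lose a factor of only $1+O(T/k^2)$ for smooth bounded divergences, and we show that the loss factor has optimal order. For every bounded divergence, including total variation (TV), the threshold for a vanishing additive gap is $\sqrt T$ (Section 4.2).
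3. We classify the divergences that are quadratic near equality. If $T-1$ steps give any finite factor, then $O(\sqrt T)$ steps give a constant one (Section 4.3).

None of the three theorems assumes mixing, recoverability or bounded density ratios. No constant depends on the number of states or actions.

## 2 Related Work

The divergence view of imitation learning was developed in [1,3]. Xu et al. [4] bound the loss in return by the state-action divergence. Foster et al. [5] obtain horizon-independent guarantees through the Hellinger distance between trajectories, which is one reason to want that quantity without a factor of $T$.

Several works bound a joint divergence from above by a sum of local terms. They include subadditivity on Bayesian networks [6,7] and the approximate Hellinger chain rule [8,9]. For JS and squared Hellinger, such inequalities locate the trajectory divergence within a factor $O(T)$, which is the case $k=1$ of our tradeoff. Two-sided estimates through accumulated local distances are classical in the theory of Hellinger processes [10], and our Lemma 1 is an estimate of that type. Abin et al. [11] showed that concavity of $u^2f''(u)$ implies subadditivity on products. We use their condition in Corollary 1.

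In the other direction, Kontorovich [12,13] bounds divergences between product measures from below by divergences between powers of their averaged marginals. These inequalities strengthen the bound of [1] when time steps are independent. We allow arbitrary dynamics.

The closest work in method is approximate inclusion-exclusion. Linial and Nisan [14] showed that $k$-wise intersections determine the probability of a union of $T$ events within a factor $\Theta(1+T/k^2)$. The regime $k\gg\sqrt T$ was settled in [15,16], and other symmetric Boolean functions were treated in [17]. For deterministic policies, our problem is about the union of the disagreement events. We take the Chebyshev construction from [14] and adapt Špalek's dual polynomial [18] for our hard instances.

For stochastic policies, evidence is real-valued, unbounded and can cancel across time. A factor tending to one then needs a further tool, the product approximation of Lemma 4. That lemma was suggested by quantum mean estimation [19] and by transducers [20], although its proof uses only complex analysis.

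## 3 Problem Formulation

**Preliminaries.** An *instance* consists of a finite Markov decision process (MDP) with horizon $T\ge2$, an expert policy $\pi^*(a|s)$ and a learner policy $\pi(a|s)$. Let $P$ and $Q$ be the laws of $\tau=(s_1,a_1,\dots,s_T,a_T)$ under expert and learner. Appending a final state would not change any divergence. The average state distributions are
$$\rho^*(s)=\frac1T\sum_{t=1}^TP(s_t=s),\qquad \rho(s)=\frac1T\sum_{t=1}^TQ(s_t=s).$$
If only one policy reaches a state, we redefine the other to agree with it there. This preserves $P$ and $Q$. The state-action distributions $\rho^*\pi^*$ and $\rho\pi$ then determine both policies at every state that either one reaches.

**Divergences.** Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. After subtracting a supporting line, we may assume $f\ge0$. Put $\varphi(p,q)=qf(p/q)$, extended to the axes by its possibly infinite limits, with $\varphi(0,0)=0$. This function is homogeneous and subadditive, and
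$$D_f(P,Q)=\sum_\tau\varphi(P(\tau),Q(\tau)).$$
Write $D_f^{sa}=D_f(\rho^*\pi^*,\rho\pi)$ and $D_f^s=D_f(\rho^*,\rho)$. Theorem 1 of [1] states that
$$D_f^{sa}\le D_f(P,Q).\tag{1}$$

**A stronger bound from the same distributions.** Inequality (1) counts the information in the current action once. We can count it $m$ times at a small price. Define
$$K_s\varphi(p,q)=\sum_a\varphi\big(p\,\pi^*(a|s),\,q\,\pi(a|s)\big),\qquad G_{s,m}=K_s\varphi+(m-1)(K_s\varphi-\varphi),$$
with $G_{s,m}=\infty$ wherever $K_s\varphi=\infty$. Let $\check G_{s,m}(p,q)$ be the infimum of $\sum_iG_{s,m}(p_i,q_i)$ over finite decompositions $(p,q)=\sum_i(p_i,q_i)$ into nonnegative pairs. This is the convex envelope of $G_{s,m}$. For integers $m\ge1$, set
$$L_m=\frac{T}{T+m-1}\sum_s\check G_{s,m}\big(\rho^*(s),\rho(s)\big),\qquad L=\sup_mL_m.$$

**Theorem 1 (Proof in Appendix A).** *For every $f$ and every instance,*
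$$D_f^{sa}=L_1\le L\le D_f(P,Q).$$

The envelope can often be removed. Let $D_f^{(m)}$ be the divergence between $\rho^*(s)\prod_{i=1}^m\pi^*(a_i|s)$ and $\rho(s)\prod_{i=1}^m\pi(a_i|s)$. These are the laws of one state and $m$ independent actions drawn at it.

**Corollary 1.** *Suppose $f\in C^2$ and all action probabilities are positive.*

*(a) If $u^2f''(u)$ is convex, then $L\ge T(D_f^{sa}-D_f^s)$. For KL and reverse KL, $L=D_f(P,Q)$.*

*(b) If $u^2f''(u)$ is concave, as it is for JS and squared Hellinger, then for every $m$,*
$$D_f(P,Q)\ge L_m\ge\frac{T}{T+m-1}D_f^{(m)}.$$

*(c) In case (b), if $f''(1)>0$, then $L/D_f(P,Q)\to1$ as $\pi\to\pi^*$ with $P\ne Q$, for any fixed MDP and expert.*

*(d) In case (b), if $\rho^*=\rho$, then no lower bound that is valid on all instances and depends only on $T$ and the state-action distributions can exceed $2L_T$.*

In a one-state MDP, $D_f(P,Q)/D_f^{sa}\to T$ in the limit of part (c). The gain over (1) therefore approaches $T$.

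## 4 Framework for Bounds from Several Time Steps

A single time step cannot show whether the learner's errors are spread over many trajectories or concentrated in a few. We now measure what further time steps add.

### 4.1 Bounds of order $k$

The *score* at time $t$ is
$$X_t=\Big(\frac{\rho^*(s_t)}{\rho(s_t)},\ \pi^*(\cdot|s_t),\ \pi(\cdot|s_t),\ a_t\Big).$$
It is computed from the two state-action distributions, and it determines the output of the optimal state-action discriminator for every $f$.

Draw $k$ distinct times uniformly at random. The *order-$k$ data* of an instance are the laws of $(X_{t_1},\dots,X_{t_k})$ under $P$ and under $Q$. An *order-$k$ bound* is any function $B$ of $T$ and these data such that $B\le D_f(P,Q)$ on every instance. By homogeneity, $D_f^{sa}$ and $L$ are order-one bounds.

Let $R_f(T,k)$ be the infimum of the factors $R$ for which some order-$k$ bound satisfies $D_f(P,Q)\le RB$ on all instances of horizon $T$. Define $A_f(T,k)$ in the same way for the additive guarantee $D_f(P,Q)\le B+A$.

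### 4.2 Bounded divergences

Call $f$ *quadratic* if $f(u)\asymp(u-1)^2$ near $u=1$. Call it *bounded* if $\|f\|=\varphi(1,0)+\varphi(0,1)$ is finite and positive. For bounded $f$, define
$$J_f(x)=\frac{2\,[e^x\varphi(1,0)+\varphi(0,1)-f(e^x)]}{1+e^x}.$$
This function is continuous and vanishes at $\pm\infty$. With $M=(P+Q)/2$ and $\ell=\log(P/Q)$,
$$D_f(P,Q)=\|f\|-\mathbb E_MJ_f(\ell).\tag{2}$$

Call $f$ *smooth* if it is bounded and quadratic and $J_f$ is a Schwartz function. For squared Hellinger, $f(u)=\frac12(\sqrt u-1)^2$ and $J_f(x)=\operatorname{sech}(x/2)$. For JS, $J_f(x)$ is a multiple of the binary entropy of $1/(1+e^x)$. Both are smooth, as are the Le Cam divergence and the $\alpha$-divergences with $0<\alpha<1$.

**Theorem 2 (Proof in Appendices B–E).** *Let $1\le k<T$.*

*(a) For every smooth $f$, there is an explicit order-$k$ bound $B$ such that on every instance*
$$D_f^{sa}\le L\le B\le D_f(P,Q)\le\Big(1+C_f\frac{T}{k^2}\Big)B.$$

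*(b) For squared Hellinger and $k\ge\sqrt T$, we have $R_f(T,k)\le1+Ce^{-ck^2/T}$.*

*(c) For TV, $A_f(T,k)\le C\sqrt T/k$. For every bounded $f$, $A_f(T,k)\to0$ as $k/\sqrt T\to\infty$.*

*(d) Conversely, for every bounded $f$,*
$$R_f(T,k)\ge\max\Big\{\frac{T}{14k^2},\ 1+\frac15e^{-9k^2/T}\Big\},\qquad A_f(T,k)\ge\frac{\|f\|}{5}e^{-9k^2/T}.$$

*Here $c,C>0$ are absolute and $C_f$ depends only on $f$.*

Thus $R_f(T,k)=\Theta(1+T/k^2)$ for smooth $f$, and $R_f(T,k)\to1$ if and only if $k/\sqrt T\to\infty$. By comparison, the divergence between $k$ sampled state-action pairs loses a factor $T/k$ already in a one-state MDP.

### 4.3 Unbounded divergences

For $x\ge0$, put $g_+(x)=\varphi(1,e^{-x})$ and $g_-(x)=\varphi(e^{-x},1)$. Both functions are nondecreasing. Call $f$ *doubling* if, for some $\Gamma$, both satisfy $g_\pm(2x)\le\Gamma g_\pm(x)$ for all $x\ge1$. KL, reverse KL and all bounded quadratic divergences are doubling. The $\chi^2$ divergence is not.

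**Theorem 3 (Proof in Appendix F).** *Let $f$ be quadratic. If $f$ is doubling, there is $C_f$ such that $R_f(T,k)\le C_f$ whenever $C_f\sqrt T\le k\le T$. Otherwise $R_f(T,k)=\infty$ for all $1\le k<T$.*

**Table 1.** Consequences for common divergences.

| Divergence | Best guarantee from $k$ time steps |
|---|---|
| KL, reverse KL (positive policies) | exact at $k=1$ |
| JS, Le Cam, $0<\alpha<1$ | factor $\Theta(1+T/k^2)$, tending to $1$ iff $k/\sqrt T\to\infty$ |
| Squared Hellinger | as for JS, with factor $1+e^{-\Theta(k^2/T)}$ for $k\gg\sqrt T$ |
| TV | additive gap $O(\sqrt T/k)$, vanishing iff $k/\sqrt T\to\infty$ |
| $\chi^2$ | no finite factor for $k<T$ |

## 5 Discussion

The state-action bound can be raised by a factor of up to $T$ without new information. For JS and squared Hellinger, a worst-case loss of order $T$ still remains for every bound of order one. That loss falls quadratically in the number of time steps and disappears beyond $\sqrt T$.

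Optimality here refers to bounds computed from scores. The hard instances remain hard if the bound is also told the sampled times, and every divergence between the laws of the $k$ sampled state-action pairs. A method that reads the identities of consecutive states can reconstruct the dynamics and compute $D_f(P,Q)$ from that model. Our impossibility results do not apply to such methods.

Like (1), our theorems concern population quantities. They make no claim about estimating the scores or optimizing the bounds. We also leave open the exact rate of convergence beyond the threshold for JS and TV, and the optimal multiplicative factor for TV.

# Appendix

Unnumbered constants $c,C>0$ may change from line to line. They depend at most on $f$, or on the function $J$ under discussion. Throughout, $N=k^2/T$.

A function of $T$ arguments has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ arguments. The order-$k$ data determine the expectations, under $P$ and $Q$, of every symmetric function of the scores that has degree at most $k$.

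## A Raising the State-Action Lower Bound

*Proof of Theorem 1.* The function $G_{s,1}=K_s\varphi$ is subadditive, so it equals its envelope. Hence $L_1=D_f^{sa}$.

Assume $D_f(P,Q)<\infty$. Let $d_t$ be the divergence between the laws of $(s_1,a_1,\dots,s_t,a_t)$, and let $d_0=0$. For histories $y=(s_1,a_1,\dots,s_t)$, the shared dynamics and homogeneity give
$$\sum_y\varphi(P(y),Q(y))=d_{t-1},\qquad\sum_yK_{s_t}\varphi(P(y),Q(y))=d_t.$$
Since $K_s\varphi\ge\varphi$, the sequence $d_t$ is nondecreasing. Therefore
$$\sum_{t=1}^T\sum_yG_{s_t,m}(P(y),Q(y))=\sum_{t=1}^T\big[d_t+(m-1)(d_t-d_{t-1})\big]\le(T+m-1)\,d_T.$$
The pairs $(P(y),Q(y))$, taken over histories of all lengths that end in $s$, sum to $T(\rho^*(s),\rho(s))$. The left side is thus at least $T\sum_s\check G_{s,m}(\rho^*(s),\rho(s))$. Since $d_T=D_f(P,Q)$, the theorem follows. ∎

*Proof of Corollary 1.* Put $\Delta_s=K_s\varphi-\varphi$, $\gamma(u)=u^2f''(u)$ and $r=\pi^*(a|s)/\pi(a|s)$. Since $\mathbb E_{a\sim\pi}r=1$, Taylor's formula gives
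$$\Delta_s(u,1)=\mathbb E_{a\sim\pi}\int_1^r\frac{r-v}{v^2}\,\gamma(uv)\,dv.$$
The oriented integral has nonnegative weight whether $r>1$ or $r<1$. So $\Delta_s(\cdot,1)$ inherits convexity or concavity from $\gamma$. The same holds for its perspective $\Delta_s$ on the open quadrant.

(a) The function $G_{s,m}=\varphi+m\Delta_s$ is convex on the open quadrant. At each nonzero axis point it is either infinite or continuous. It is therefore subadditive and equals its envelope. Hence
$$L_m=\frac{T}{T+m-1}\big[D_f^s+m(D_f^{sa}-D_f^s)\big]\longrightarrow T(D_f^{sa}-D_f^s).$$
For KL and reverse KL, the chain rule identifies the limit with $D_f(P,Q)$.

(b) Now $\Delta_s$ is superadditive, so $K_s\Delta_s\le\Delta_s$. On the open quadrant this gives
$$K_s^m\varphi=\varphi+\sum_{j<m}K_s^j\Delta_s\le G_{s,m}.$$
On the axes, both $K_s^m\varphi$ and $G_{s,m}$ equal $\varphi$. As $K_s^m\varphi$ is subadditive, it is at most $\check G_{s,m}$. Finally, $\sum_sK_s^m\varphi(\rho^*(s),\rho(s))=D_f^{(m)}$.

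(c) Fix $m$. All likelihood ratios involved tend uniformly to one, and $f(u)/(u\log u-u+1)\to f''(1)$ as $u\to1$. Each divergence is thus $f''(1)+o(1)$ times the corresponding KL divergence. The chain rule gives $D_{\rm KL}^{(m)}\ge(m/T)D_{\rm KL}(P,Q)$. By (b), $\liminf L/D_f(P,Q)\ge m/(T+m-1)$. Now let $m\to\infty$.

(d) Keep the policies, draw the initial state from $\rho$, and let the state never change. This instance has the same state-action distributions. Its trajectory divergence is $D_f^{(T)}$, which is at most $2L_T$ by (b). ∎

## B Relating Hellinger Distance to Accumulated Evidence

Write
$$H=1-\sum_\tau\sqrt{PQ}=\mathbb E_M[1-\operatorname{sech}(\ell/2)]$$
for the squared Hellinger distance between trajectories. Define
$$\ell_t=\log\frac{\pi^*(a_t|s_t)}{\pi(a_t|s_t)},\qquad h(s)=1-\sum_a\sqrt{\pi^*(a|s)\pi(a|s)},\qquad u_t=h(s_t)+\log\cosh(\ell_t/2),$$
and put $U=\sum_tu_t$. Both $\ell_t$ and $u_t$ are functions of $X_t$. On the support of $M$, the values $\ell_t=+\infty$ and $\ell_{t'}=-\infty$ cannot occur together. Thus $\ell=\sum_t\ell_t$, and $U$ is finite exactly when $\ell$ is. Sums weighted by $\sqrt{PQ}$ run over trajectories with $PQ>0$.

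We first compare $H$ with $U$.

**Lemma 1 (Accumulated evidence).** *Let $Z=\prod_t(1+\tanh(\ell_t/2))e^{-2h(s_t)}$.*

*(i) $\sum\sqrt{PQ}\,(e^{U/2}-1)\le H$.*

*(ii) $\mathbb E_PZ\le1$, and $Z\ge e^{\ell/2-2U}$ when $U<\infty$.*

*(iii) $H\le2\,\mathbb E_M[1-e^{-U}]$ and $\mathbb E_M\min(1,U)\le3H$.*

*Proof.* Put $\bar\pi=(\pi^*+\pi)/2$.

(i) At a fixed state, $\sqrt{\pi^*\pi}\cosh(\ell_t/2)=\bar\pi$ wherever $\pi^*\pi>0$. By Cauchy–Schwarz,
$$\sum_{a:\,\pi^*\pi>0}\sqrt{\pi^*\pi}\,e^{u_t/2}\le e^{h/2}\sqrt{1-h}\le1.$$
Summing out the trajectory from its last step gives $\sum\sqrt{PQ}\,e^{U/2}\le1$. Subtract $\sum\sqrt{PQ}=1-H$.

(ii) We have $\pi^*=\bar\pi(1+\tanh(\ell_t/2))$ and $\mathbb E_{\bar\pi}\tanh(\ell_t/2)=0$. Hence
$$\mathbb E_{\pi^*}\tanh(\ell_t/2)=\mathbb E_{\bar\pi}\tanh^2(\ell_t/2)\le2\,\mathbb E_{\bar\pi}[1-\operatorname{sech}(\ell_t/2)]=2h.\tag{3}$$
Each factor of $Z$ therefore has conditional mean at most $(1+2h)e^{-2h}\le1$ under $P$. The pointwise bound follows from $1+\tanh(x/2)=e^{x/2}/\cosh(x/2)$.

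(iii) By (ii) and the AM–GM inequality,
$$Z+e^{-\ell/2}\ge2e^{-U}\qquad P\text{-almost surely}.\tag{4}$$
Since $\mathbb E_Pe^{-\ell/2}=1-H$, this gives $H\le2\mathbb E_P[1-e^{-U}]$. Exchanging the policies gives the same bound under $Q$, and hence under $M$. Finally, $U\le2(e^{U/2}-1)$ and (i) give
$$\mathbb E_M\min(1,U)\le\sum\big(M-\sqrt{PQ}\big)+\sum\sqrt{PQ}\,U\le3H.\qquad∎$$

The next lemma is the construction of Linial and Nisan [14], averaged over independent bits.

**Lemma 2 (Chebyshev approximation).** *There is a symmetric function $q$ of degree at most $k$ on $[0,\infty]^T$ such that*
$$\frac{1-e^{-\sum_tu_t}}{1+T/k^2}\le q(u)\le1-e^{-\sum_tu_t}.$$

*Proof.* Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Set
$$a=\mathcal T_k\Big(\frac{T+1}{T-1}\Big)=\cosh\big(2k\operatorname{artanh}T^{-1/2}\big),\qquad\tilde q(n)=\frac{a-\mathcal T_k\big(\frac{T+1-2n}{T-1}\big)}{a+1}.$$
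Then $\tilde q(0)=0$. For $1\le n\le T$,
$$1\ge\tilde q(n)\ge\frac{a-1}{a+1}\ge\tanh^2(k/\sqrt T)\ge\frac1{1+T/k^2}.$$
Take $q(u)=\mathbb E\,\tilde q(\sum_tb_t)$, where the $b_t$ are independent Bernoulli variables with means $1-e^{-u_t}$. This is a symmetric polynomial of degree at most $k$ in those means. ∎

By Lemmas 1 and 2, $\frac13\mathbb E_Mq\le H\le2(1+T/k^2)\mathbb E_Mq$. If $f$ is bounded and quadratic, then $f(u)/(\sqrt u-1)^2$ is bounded above and below near $0$, $1$ and $\infty$. It is continuous and positive elsewhere. For such $f$ we conclude that
$$D_f(P,Q)\asymp H\qquad\text{and}\qquad R_f(T,k)\le C(1+T/k^2).\tag{5}$$

To bring the factor down to one, we need three more estimates. Put $v_t=\frac12\min(1,u_t)$ and $V=\sum_tv_t$. Then $V\le U/2$ and $\min(1,\ell_t^2)\le Cv_t$. We set $e^{i\omega\ell}=0$ when $\ell$ is infinite.

**Lemma 3 (Moment estimates).** *For $\mu\in\{P,Q,M\}$ and $\omega\in\mathbb R$,*
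$$\mathbb E_\mu\min(1,\ell^2+V)\le CH,\qquad\mathbb E_M\frac{V}{1+|\ell|}\le CH,\qquad|\mathbb E_\mu e^{i\omega\ell}-1|\le C(1+\omega^2)H.$$

*Proof.* The first bound follows from $\mu\le2M$, Lemma 1(iii), and $\min(1,x^2)\le C(1-\operatorname{sech}(x/2))$.

For the second, if $V\le1+|\ell|$, the integrand is at most $\min(1,V)$. Otherwise $|\ell|<V$, and
$$V\le e^{-V/2}(e^V-1)\le\operatorname{sech}(\ell/2)(e^{U/2}-1).$$
Now use $M\operatorname{sech}(\ell/2)=\sqrt{PQ}$ and Lemma 1(i).

For the third, every $x\in[-\infty,\infty]$ satisfies
$$|e^{i\omega x}-1-2i\omega\tanh(x/2)|\le C(1+\omega^2)\min(1,x^2).$$
The computation (3), applied to $P$ and $Q$, gives $|\mathbb E_\mu\tanh(\ell/2)|\le2H$. ∎

## C Approximating a Product with Few Factors at a Time

The following lemma is the main technical step.

**Lemma 4 (Product approximation).** *There are absolute constants $c_1,\nu_0>0$ with the following property. Let $0<\beta\le1$, $k\le T$ and $\nu=\beta k^2/T\ge\nu_0$. Put $\Omega_\beta=\{x\in\mathbb C:\operatorname{Re}x\ge\beta|x|^2\}$. Then there is a continuous symmetric function $p$ of degree at most $k$ on $\Omega_\beta^T$ such that*
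$$|p(x)-e^{-S}|\le e^{-c_1\nu}\min\{1,|S|^2+W\},\qquad S=\sum_tx_t,\quad W=\sum_t|x_t|^2.$$

*Proof.* We take $\nu_0\ge1024$, so that $k\ge1024$. Set
$$n=\lfloor k/4\rfloor,\qquad\eta=\frac n{8T},\qquad\delta=\frac{\beta\eta}2,\qquad\Lambda=e^{n\delta/4}.$$
Then $n\delta\ge\nu/1024\ge1$ and $\delta\le1/64$.

*Step 1: a generating function.* Write $w=1-z$, and define
$$\psi(x,w)=\eta\,\frac{x+\eta w}{\eta+wx},\qquad\Theta(z)=\prod_te^{-\psi(x_t,w)}.$$
For nonzero $x\in\Omega_\beta$, put $\xi=\eta/x$. Then $\operatorname{Re}\xi\ge2\delta$ and $\psi=\eta(1+\xi w)/(\xi+w)$. For $x=0$ we have $\psi=\eta w$. So $\Theta$ is holomorphic on $|z|<1+2\delta$.

If $\operatorname{Re}w\ge-\delta$, then
$$\begin{aligned}\operatorname{Re}\big[(1+\xi w)\overline{(\xi+w)}\big]&=(1+|w|^2)\operatorname{Re}\xi+(1+|\xi|^2)\operatorname{Re}w\\&\ge\delta(2|w|^2-|\xi|^2)\ge-2\delta|\xi+w|^2.\end{aligned}$$
Thus $\operatorname{Re}\psi\ge-2\eta\delta$, which also holds for $x=0$. It follows that $|\Theta(z)|\le e^{2T\eta\delta}=\Lambda$ for $|z|\le1+\delta$.

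We have $\Theta(1)=e^{-S}$. Also $\psi(x,1)=\eta$ for every $x$, so the constant Taylor coefficient of each factor of $\Theta$ does not depend on $x_t$. Consequently the coefficient of $z^j$ in $\Theta$ is a symmetric function of $x$ of degree at most $j$.

*Step 2: smoothed truncation.* Truncate the Taylor series of $\Theta$ after the power $n+j_1+j_2+j_3\le k$, and evaluate it at $z=1$. Let $p_0$ be the average of the result over $j_1,j_2,j_3\in\{1,\dots,n\}$. Cauchy's formula gives
$$e^{-S}-p_0=\oint_{|z|=1+\delta}\Theta(z)\mathcal K(z)\,dz,\qquad\mathcal K(z)=\frac{z^{-n-1}}{2\pi i\,(z-1)}\Big(\frac{1-z^{-n}}{n(z-1)}\Big)^3.$$
On this circle, $\delta\le|w|\le3$ and $|\mathcal K|\le Ce^{-n\delta/2}n^{-3}|w|^{-4}$. Since $\oint|w|^{-2}|dz|\le C/\delta$,
$$\Lambda\oint(|w|/\delta)^2|\mathcal K(z)|\,|dz|\le\frac{C}{\Lambda(n\delta)^3}\le\frac C\Lambda.\tag{6}$$
In particular, $|e^{-S}-p_0|\le C/\Lambda$.

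*Step 3: the error near zero.* Suppose $|S|^2+W\le1$. We claim that on the circle
$$\big|\Theta(z)-e^{-T\eta w}\big(1-(1-w^2)S\big)\big|\le C\Lambda(|w|/\delta)^2(|S|^2+W).\tag{7}$$
Since $|e^{-T\eta w}|\le\Lambda$, the left side is at most $12\Lambda$. This proves (7) when $W\ge\delta^2/(4|w|^2)$.

Otherwise $|wx_t|\le\eta/2$ for all $t$. The identity
$$\psi(x,w)=\eta w+(1-w^2)x-(1-w^2)\frac{wx^2}{\eta+wx}$$
gives $\Theta=e^{-T\eta w}e^{a+r}$, where $a=-(1-w^2)S$ and $|r|\le20(|w|/\delta)^2W\le5$. As $|a|\le10|S|\le10$, we have $|e^{a+r}-1-a|\le C(|S|^2+|r|)$. This proves (7).

Integrate (7) against $\mathcal K$ and use (6). We obtain numbers $a_0,a_1=O(1/\Lambda)$, independent of $x$, with
$$e^{-S}-p_0=a_0+a_1S+O\big((|S|^2+W)/\Lambda\big).$$
Substituting $S=1-e^{-S}+O(|S|^2)$ yields
$$(1+a_1)e^{-S}-(p_0+a_0+a_1)=O\big(\min\{1,|S|^2+W\}/\Lambda\big).$$
By Step 2 and $|e^{-S}|\le1$, this estimate also holds when $|S|^2+W>1$. Since $\Lambda\ge e^{\nu/4096}$, the function $p=(p_0+a_0+a_1)/(1+a_1)$ proves the lemma once $\nu_0$ is large enough. ∎

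We apply the lemma to one Fourier mode of the log-likelihood ratio. Given the trajectory, let $Y$ be a Poisson variable with mean $V$. For integers $m\ge-1$, put
$$\chi_m=\Pr(Y\le m\mid\tau),\qquad F_{\omega,m}=e^{i\omega\ell}\chi_m.$$

**Lemma 5 (One frequency).** *There is an absolute $c_0>0$ such that, whenever $(m+1)(1+\omega^2)\le c_0N$, some symmetric function $p_{\omega,m}$ of the scores, of degree at most $k$, satisfies*
$$\mathbb E_\mu|p_{\omega,m}-F_{\omega,m}|\le Ce^{-c_0N/(1+\omega^2)}\min\{1,(1+\omega^2)H\}$$
*on every instance and for $\mu\in\{P,Q,M\}$.*

*Proof.* For $m=-1$, take $p_{\omega,m}=0$. For $m\ge0$,
$$\chi_m=\frac1{2\pi i}\oint_{|\zeta|=1/2}\frac{e^{-(1-\zeta)V}}{\zeta^{m+1}(1-\zeta)}\,d\zeta.\tag{8}$$
The weight against which $e^{-(1-\zeta)V}$ is integrated has total absolute mass at most $2^{m+1}$.

If $\ell_t$ is finite, let $y_t\in[-\pi,\pi)$ be congruent to $\omega\ell_t$ modulo $2\pi$. If it is infinite, let $y_t=\pm\pi/2$ with an independent fair sign. Put $x_t=(1-\zeta)v_t-iy_t$. The average of $e^{-S}$ over the signs is $e^{i\omega\ell}e^{-(1-\zeta)V}$.

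We have $\operatorname{Re}x_t\ge v_t/2$ and $|x_t|^2\le C(1+\omega^2)v_t$. Thus $x_t\in\Omega_\beta$ with $\beta=c_2/(1+\omega^2)$, for an absolute $c_2\in(0,1]$. Moreover,
$$\min\{1,|S|^2+W\}\le C\min\{1,(1+\omega^2)(\ell^2+V)\}.\tag{9}$$
To see this, we may assume $(1+\omega^2)(\ell^2+V)<1/2$. Then every $u_t<1$, so $\ell_t^2\le Cv_t$. Since $|y_t-\omega\ell_t|\le\omega^2\ell_t^2$, we get $|S|\le|\omega\ell|+C(1+\omega^2)V$. Together with $W\le C(1+\omega^2)V$, this gives (9).

Take $c_0=\min(c_1c_2/2,\,c_2/\nu_0)$. Then $\nu=\beta N\ge\nu_0$ and $2^{m+1}e^{-c_1\nu}\le e^{-c_0N/(1+\omega^2)}$. Define $p_{\omega,m}$ by averaging the function $p(x)$ of Lemma 4 over the signs and integrating it against the weight in (8). These operations preserve symmetry and degree. The error bound follows from Lemma 4, (9) and Lemma 3. ∎

The construction is measurable in $\omega$, so the integrals below are defined.

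## D Constructing the Bounds of Order $k$

Suppose a function $\hat D$ of the order-$k$ data satisfies $|\hat D-D_f|\le\varepsilon D_f$ with $\varepsilon<1$. Then $\hat D/(1+\varepsilon)$ is an order-$k$ bound with factor $(1+\varepsilon)/(1-\varepsilon)$. If instead $|\hat D-D_f|\le\varepsilon$, then $\hat D-\varepsilon$ is a bound with additive gap $2\varepsilon$. Taking the maximum with $L$ preserves either guarantee. It therefore suffices to construct estimates. We take real parts when an estimate is complex.

**Lemma 6 (Fourier estimates).** *For every real Schwartz function $J$, the order-$k$ data give an estimate of $\mathbb E_MJ(\ell)$ with error at most $C_JH/N$. For $J(x)=1-|\tanh(x/2)|$, they give one with error at most $C/\sqrt N$.*

*Proof.* Write $J(x)=\int\hat J(\omega)e^{i\omega x}d\omega$. In both cases
$$|\hat J(\omega)|+|\hat J'(\omega)|\le C(1+|\omega|)^{-1-2r},$$
with $r=1$ in the first case and $r=1/2$ in the second. The latter holds because $J$ and $xJ(x)$ are integrable and absolutely continuous, with derivatives of bounded variation.

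For $j\ge0$, define
$$J_j(x)=\int_{(j+1)(1+\omega^2)>c_0N}\hat J(\omega)e^{i\omega x}d\omega.$$
Up to a null set, the domain is $|\omega|>\omega_j$ for some $\omega_j\ge0$ with $1+\omega_j^2\ge c_0N/(j+1)$. Estimate the integral directly for $|x|\le1$, and integrate by parts once for $|x|>1$. This gives
$$|J_j(x)|\le\frac{C}{1+|x|}\Big(\frac{j+1}N\Big)^r.\tag{10}$$

Let $m(\omega)=\lfloor c_0N/(1+\omega^2)\rfloor-1$. Then $Y\le m(\omega)$ exactly when $(Y+1)(1+\omega^2)\le c_0N$. Fubini's theorem gives
$$\mathbb E_MJ(\ell)=\int\hat J(\omega)\,\mathbb E_MF_{\omega,m(\omega)}\,d\omega+\mathbb E_MJ_Y(\ell).\tag{11}$$
Let $I$ be the integral in (11) with $F_{\omega,m(\omega)}$ replaced by $p_{\omega,m(\omega)}$. It is a function of the order-$k$ data.

For Schwartz $J$, use the estimate $I+J_0(0)$. By Lemma 5 and $e^{-a}\le1/a$, the replacement costs at most
$$\frac{CH}N\int|\hat J(\omega)|(1+\omega^2)^2d\omega\le\frac{CH}N.$$
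Next, $J_Y-J_0$ vanishes when $Y=0$. By (10), $\mathbb E[Y\mid\tau]=V$ and Lemma 3,
$$\mathbb E_M|J_Y(\ell)-J_0(\ell)|\le\frac CN\,\mathbb E_M\frac{V}{1+|\ell|}\le\frac{CH}N.$$
Lemma 3 also gives
$$|\mathbb E_MJ_0(\ell)-J_0(0)|\le CH\int_{1+\omega^2>c_0N}|\hat J(\omega)|(1+\omega^2)\,d\omega\le\frac{CH}N.$$
Adding the three errors proves the first claim.

For the second claim, use the estimate $I$. The replacement costs at most
$$C\int\frac{e^{-c_0N/(1+\omega^2)}}{1+\omega^2}\,d\omega\le C\int\min(N^{-1},\omega^{-2})\,d\omega\le\frac C{\sqrt N}.$$
By (10) and Lemma 3, the last term of (11) has absolute value at most
$$\frac C{\sqrt N}\,\mathbb E_M\frac{1+V}{1+|\ell|}\le\frac C{\sqrt N}.\qquad∎$$

*Proof of Theorem 2(a).* By (2), Lemma 6 and $H\asymp D_f$, there is an estimate of $D_f(P,Q)$ with relative error at most $C/N$. For $N$ above a constant $N_0(f)$, this gives the factor $1+C_f/N$. For $N\le N_0(f)$, the bound behind (5) has factor $C(1+1/N)\le C(N_0+1)/N$. ∎

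*Proof of Theorem 2(b).* By (5), we may assume that $N$ exceeds a large absolute constant. Put $\sigma^2=c_0N$ and $m=\lfloor\sigma^2/2\rfloor-1\ge0$. Markov's inequality for $2^Y-1$ gives $1-\chi_m\le2^{-m}(e^V-1)$. By Lemma 1(i),
$$0\le(1-H)-\sum\sqrt{PQ}\,\chi_m\le2^{-m}H.\tag{12}$$

Let $\Phi$ be the standard normal distribution function, and put $\kappa(x)=e^{-x/2}\Phi(x/\sigma)$. Integration by parts gives
$$\hat\kappa(\omega)=\frac{e^{\sigma^2(1/2+i\omega)^2/2}}{2\pi(1/2+i\omega)},\qquad|\hat\kappa(\omega)|\le e^{\sigma^2(1-4\omega^2)/8}.$$
Since $\Phi(x)+\Phi(-x)=1$,
$$\sum\sqrt{PQ}\,\chi_m=\mathbb E_P[\kappa(\ell)\chi_m]+\mathbb E_Q[\kappa(-\ell)\chi_m]=\int\hat\kappa(\omega)\big(\mathbb E_PF_{\omega,m}+\mathbb E_QF_{-\omega,m}\big)d\omega.$$

For $|\omega|\le1$, replace $F_{\pm\omega,m}$ by $p_{\pm\omega,m}$. By Lemma 5, this costs at most $Ce^{\sigma^2/8}e^{-\sigma^2/2}H$.

For $|\omega|>1$, replace each expectation by $1$. Since $1-\chi_m\le\min(1,V)$, Lemma 3 bounds the cost by
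$$CH\int_{|\omega|>1}(1+\omega^2)|\hat\kappa(\omega)|\,d\omega\le Ce^{-3\sigma^2/8}H.$$
With (12), we have an estimate of $H$ whose relative error is at most $Ce^{-cN}$. ∎

*Proof of Theorem 2(c).* For TV, $J_f(x)=1-|\tanh(x/2)|$, so (2) and Lemma 6 apply. For any bounded $f$, choose a Schwartz function within $\varepsilon$ of $J_f$ in the uniform norm. Lemma 6 gives $A_f(T,k)\le2\varepsilon+C_{f,\varepsilon}/N$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## E Limits of Bounds of Order $k$

We first construct distributions on bit strings that agree on small sets of coordinates. The construction is a rescaled form of the one in [18].

**Lemma 7 (Signed measures).** *Let $n\ge1$, $j\ge0$ and $b\ge2$ be integers with $bj^2\le n$. There is a signed measure on $\{0,1\}^n$ that annihilates every function of degree at most $j$, gives weight $1$ to the zero string, and has positive part of mass at most $1+7/b$.*

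*Proof.* Let $\mathcal L_x$ be the Lagrange basis polynomials for the $j+1$ nodes $x\in\{1\}\cup\{bi^2:1\le i\le j\}$. The measure $\delta_0-\sum_x\mathcal L_x(0)\delta_x$ annihilates polynomials of degree at most $j$. We have $\mathcal L_1(0)>0$, and
$$|\mathcal L_{bi^2}(0)|=\frac1{bi^2-1}\cdot\frac{2(j!)^2}{(j-i)!\,(j+i)!}\le\frac4{bi^2}.$$
The positive part therefore has mass at most $1+7/b$.

Spread the weight at each integer uniformly over the strings of that Hamming weight. The average of a function of $j$ bits over such strings is a polynomial of degree at most $j$ in the weight, so the resulting measure annihilates it. ∎

Given a law $\mu$ on $\{0,1\}^T$, define the *pattern MDP* as follows. It draws $x\sim\mu$ and visits the states $(x,1),\dots,(x,T)$, whatever actions are taken. There are two actions, and the policies at $(x,t)$ depend only on $x_t$. When $x_t=0$, both policies choose the first action.

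In this MDP, $\rho^*=\rho$. Given $x$, the scores are independent, and the law of $X_t$ depends only on $x_t$. Hence two laws $\mu$ with the same $k$-wise marginals give the same order-$k$ data, even if the sampled times are revealed. The likelihood ratio of the sampled state-action pairs is $\exp(\sum_i\ell_{t_i})$, so all divergences between those samples agree as well.

*Proof of Theorem 2(d).* Let the policies choose different actions deterministically when $x_t=1$. Then $D_f(P,Q)=\|f\|\,\mu(x\ne0)$.

Suppose a signed measure on $\{0,1\}^T$ annihilates degree $k$, has weight $1$ at zero, and has positive mass $\lambda$. Its normalized positive and negative parts have equal $k$-wise marginals. They give divergences $\|f\|(1-1/\lambda)$ and $\|f\|$. An order-$k$ bound takes the same value on both instances, so
$$R_f(T,k)\ge\frac{\lambda}{\lambda-1}\ge1+\frac1\lambda,\qquad A_f(T,k)\ge\frac{\|f\|}\lambda.\tag{13}$$

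If $k^2\le T/2$, apply Lemma 7 with $n=T$, $j=k$ and $b=\lfloor T/k^2\rfloor$. This gives $R_f\ge1+b/7\ge T/(14k^2)$. For larger $k$, that bound follows from $R_f\ge1$.

For the exponential bounds, put $d=\min(T,\lceil4N\rceil)$, $n=\lfloor T/d\rfloor$ and $j=\lfloor\sqrt{n/2}\rfloor$. Take the product of $d$ copies of the measure of Lemma 7 with $b=2$, and set unused coordinates to zero.

We have $d(j+1)>k$. This is clear if $d=T$, and otherwise $d(j+1)>d\sqrt{n/2}\ge\sqrt{dT}/2\ge k$. Every set of $k$ coordinates thus meets some block in at most $j$ places, so the product annihilates degree $k$. Its total absolute mass is at most $9^d$. Hence
$$\frac1\lambda\ge2\cdot9^{-4N-1}\ge\frac15e^{-9N},$$
and (13) completes the proof. ∎

Bounded divergences are continuous in the action probabilities. Perturbing the two policies shows that the same lower bounds hold for instances in which all action probabilities are positive.

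## F The Dichotomy for Quadratic Divergences

Both halves of Theorem 3 start from the identity
$$D_f(P,Q)=\mathbb E_P[g_+(\ell);\ell>0]+\mathbb E_Q[g_-(-\ell);\ell<0],\tag{14}$$
where $g_\pm(\infty)$ denotes the limit. For quadratic $f$, convexity gives $f(u)\ge c(\sqrt u-1)^2$, and $g_\pm(x)\le Cx^2$ on $[0,1]$. Therefore
$$D_f(P,Q)\asymp H+\mathbb E_P[g_+(\ell);\ell\ge1]+\mathbb E_Q[g_-(-\ell);\ell\le-1].\tag{15}$$

Suppose that $f$ is doubling, and write $g=g_+$. Then $g$ grows at most polynomially. Choose an integer $r\ge1$ with $2^r\ge2\Gamma$. Put $b_0=g(1)$ and $b_j=g(2^j)-g(2^{j-1})$ for $j\ge1$, and define
$$\Psi(y)=\sum_{j\ge0}b_j\big(1-e^{-y/2^j}\big)^r.$$

**Lemma 8 (Replacing $\ell$ by $U$).** *If $f$ is quadratic and doubling, then*
$$H+\mathbb E_P[g(\ell);\ell\ge1]\asymp H+\mathbb E_P\Psi(U).$$

*Proof.* Let $2^i\le y<2^{i+1}$ with $i\ge0$. The terms of $\Psi(y)$ with $j\le i$ sum to between $(1-1/e)^rg(2^i)$ and $g(2^i)$. The remaining terms sum to at most
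$$g(2^i)\sum_{j>i}\Gamma^{j-i}2^{r(i+1-j)}\le2^rg(2^i).$$
Thus $\Psi\asymp g$ on $[1,\infty]$. The same geometric series gives $\Psi(y)\le Cy$ on $[0,1]$.

We claim that, $P$-almost surely,
$$\Psi(U)\le C\Big[\min(1,U)+g(\ell)\mathbf 1_{\ell\ge1}+e^{-\ell/2}(e^{U/2}-1)\mathbf 1_{U<\infty}\Big].$$
The first term suffices when $U\le2$. The second suffices, by doubling, when $U>2$ and $\ell\ge U/2$; under $P$ this includes $U=\infty$. In the remaining case, the third term is at least $ce^{U/4}\ge cg(U)$. Taking expectations and using Lemma 1 proves one direction.

For the other, put $Z'=Z+e^{-\ell/2}-2e^{-U}$. By (4), $Z'\ge0$. By Lemma 1, $\mathbb E_PZ'\le2\mathbb E_P[1-e^{-U}]\le CH$. We have
$$g(\ell)\mathbf 1_{\ell\ge1}\le C\big[\min(1,\ell^2)+\Psi(U)+Z'\big].$$
The first term covers $\ell\le8$. The second covers $\ell>8$ with $U\ge\ell/8$. Otherwise Lemma 1(ii) gives $Z'\ge e^{\ell/4}-2\ge cg(\ell)$. Taking expectations and using Lemma 3 finishes the proof. ∎

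*Proof of Theorem 3.* Suppose first that $f$ is doubling. Apply Lemma 2 with degree $\lceil\sqrt T\rceil$ to the numbers $u_t/2^j$. This gives symmetric functions $q_j$ with
$$\tfrac12\big(1-e^{-U/2^j}\big)\le q_j\le1-e^{-U/2^j}.$$
Each $q_j^r$ has degree at most $2r\sqrt T$. For $k\ge2r\sqrt T$, the order-$k$ data therefore determine
$$\sum_jb_j\,\mathbb E_Pq_j^r\asymp\mathbb E_P\Psi(U)\qquad\text{and}\qquad\mathbb E_Mq_0\asymp H.$$
Exchanging the policies handles $g_-$. By (15) and Lemma 8, the sum of the three resulting quantities is comparable to $D_f(P,Q)$, including when either is infinite. A small constant multiple of this sum is the required bound.

Now suppose that $f$ is not doubling. By symmetry, assume that $g_+$ fails the condition. Then $g_+(Ty)/g_+((T-1)y)$ is unbounded over $y\ge1/(T-1)$. Indeed, a bound for the dilation $T/(T-1)$ could be iterated to give a bound for the dilation $2$.

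In the pattern MDP, use the action distributions $\pi^*=(\frac12,\frac12)$ and $\pi=(\frac12e^{-y},1-\frac12e^{-y})$ when $x_t=1$. At such a step, $\ell_t$ either equals $y$ or lies in $[-\log2,0]$. The uniform laws on the two parity classes of $\{0,1\}^T$ have equal $(T-1)$-wise marginals. They therefore give the same order-$k$ data for every $k<T$.

By (14), the class containing the all-ones string gives
$$D_f(P,Q)\ge2^{1-2T}g_+(Ty).$$
The other class gives
$$D_f(P,Q)\le g_+((T-1)y)+g_-(T\log2).$$
Since $g_+((T-1)y)\ge g_+(1)>0$, the ratio of the two divergences is unbounded in $y$. Hence $R_f(T,k)=\infty$. ∎
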